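\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\lu}{\mathbin{\mathtt u}}
\newcommand{\gU}{\mathbin{\mathtt U}}
\newcommand{\f}{\mathtt f}
\newcommand{\g}{\mathtt g}
\newcommand{\F}{\mathtt F}
\newcommand{\G}{\mathtt G}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\TR}{\mathrm{TR1}}

\title{Transition Axioms over the Time Flow $\omega^2$: from PSPACE to $\Sigma^1_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The temporal logic of $\omega^2$ with next, $\omega$-jump, local until and until has a PSPACE-complete satisfiability problem and periodic models with exponential periods. We show that both properties can be destroyed by the axiom $\g\phi\to[\omega]\phi$, one of the two axioms proposed with that logic to describe zero-time transitions. We impose it at all instants, without the second axiom, and restrict the range of $\phi$. If $\phi$ ranges over the formulas without $[\omega]$, satisfiability is EXPSPACE-complete, and doubly exponential periods are sufficient and sometimes necessary. If the variables are effectively divided into two or more subsystems and $\phi$ ranges over the formulas of each subsystem, satisfiability is $\Sigma^1_1$-complete, already for formulas with two variables. We also construct a single schema, with no restriction on its instances, for which satisfiability is EXPTIME-complete.

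\textbf{Keywords}: Temporal logic, Zero-time transitions, Axiom schemata, Periodicity, Lower bounds
\end{abstract}

\maketitle

\section{Introduction}

In \cite{MODP}, B. Marinkovi\'c, Z. Ognjanovi\'c, D. Doder and A. Perovi\'c introduced a temporal logic $L([1],[\omega],\mathtt u,\mathtt U)$ for the zero-time transitions of \cite{GMM}. Its time flow consists of $\omega$ consecutive copies of $\omega$, called sticks. The first instant of a stick is a state of a system, and the rest of the stick is the transition to the next state. Satisfiability in this logic is PSPACE-complete, and every satisfiable formula has a periodic model with exponential periods.

To connect a transition with its outcome, they proposed the schemata
\[
\text{TR1}\quad \g\phi\to[\omega]\phi,
\qquad\qquad
\text{TR2}\quad (\phi\land[1]\lnot\phi)\to\g[1]\lnot\phi ,
\]
where $\g$ means ``throughout the rest of this stick'' and $[\omega]$ means ``at the start of the next stick''. They observed that strong completeness is inherited by such an extension. Our question is whether periodicity and the complexity bound are inherited too.

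Taken for all formulas, the two schemata leave only models that are constant after the first instant (Corollary \ref{collapse}). We therefore study TR1 without TR2. Its Boolean instances over finitely many variables amount to a single formula, so the interest lies in its temporal instances. Two restrictions suggest themselves:

\begin{itemize}
\item The instances in which $\phi$ contains $[\omega]$ force all transitions after the first to be identical. To avoid this, one takes $\phi$ to be \emph{jump-free}, that is, without $[\omega]$.
\item If several subsystems with disjoint variables are put together, and each comes with its own copy of TR1, then $\phi$ speaks about one subsystem at a time.
\end{itemize}

Our main result determines the complexity of satisfiability in all four cases, with the axioms required at every instant and the division into subsystems decidable.

\begin{center}
\begin{tabular}{l|c|c}
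 & $\phi$ arbitrary & $\phi$ jump-free\\ \hline
one subsystem & PSPACE-complete & EXPSPACE-complete\\
two or more subsystems & $\Sigma^1_1$-complete & $\Sigma^1_1$-complete
\end{tabular}
\end{center}

In the EXPSPACE case the optimal bound on periods is $2^{2^{\Theta(n)}}$ for formulas of length $n$. In the second row, some satisfiable formulas have no hyperarithmetical model. There, infinitary rules are needed even for weak completeness, and no recursive ordinal bounds the length of derivations.

These restricted sets of axioms are not closed under substitution. In Section \ref{sec:schema} we give a different schema, with unrestricted instances, for which periodicity fails and satisfiability is EXPTIME-complete.

\subsection{Related work}

The bounds of \cite{MODP} extend those of Sistla and Clarke \cite{SC} for $\omega$. Demri and Nowak \cite{DN} proved PSPACE-completeness for logics over $\omega^k$, and EXPSPACE-completeness when their operators carry binary indices. Demri and Rabinovich \cite{DR} proved PSPACE-completeness for until and since over all ordinals. These results concern single formulas, and we know of no earlier complexity results for extensions of such logics by transition schemata. For the tense language without next and until, Litak and Wolter \cite{LW} showed that all consistent finitely axiomatizable logics of linear time flows are coNP-complete.

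Several of our techniques have precedents. Checking one column of a tiling at a time by comparing addresses is a familiar route to EXPSPACE-hardness, see for instance \cite{LMS}. Testing a word in growing computation zones is an idea from symbolic dynamics \cite{Hoc}. Inclusions between sets of behaviours cause undecidability in temporal logics with team semantics \cite{VHFKY}. Lemma \ref{recurrent} is an elementary fact for which we claim no novelty. Our proofs use no theorem of \cite{MODP}.

\section{Syntax and semantics}

Formulas are built from a countably infinite set $Var$ and the constants $\top,\bot$ by $\lnot$, $\land$, $[1]$, $[\omega]$, $\mathtt u$ and $\mathtt U$. We put $\f\phi=\top\lu\phi$, $\g\phi=\lnot\f\lnot\phi$, $\F\phi=\top\gU\phi$ and $\G\phi=\lnot\F\lnot\phi$. The length of $\phi$ is its number of symbols, and $\Sub(\phi)$ is its set of subformulas.

A \emph{model} is a sequence $\xi=(w_0,w_1,\dots)$ of $\omega$-words over $2^{Var}$, its \emph{sticks}. The instant $\langle i,j\rangle$ carries the valuation $w_i(j)$, and instants are ordered lexicographically. At $\langle i,j\rangle$:
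\begin{itemize}
\item $[1]\phi$ holds iff $\phi$ holds at $\langle i,j+1\rangle$;
\item $[\omega]\phi$ holds iff $\phi$ holds at $\langle i+1,0\rangle$;
\item $\phi\gU\psi$ holds iff $\psi$ holds at some $\mathbf s\geqslant\langle i,j\rangle$ and $\phi$ holds at all $\mathbf t$ with $\langle i,j\rangle\leqslant\mathbf t<\mathbf s$;
\item $\phi\lu\psi$ holds iff there is such an $\mathbf s$ in stick $i$.
\end{itemize}
We say that $\xi$ \emph{satisfies} $\phi$ if $\phi$ holds at $\langle0,0\rangle$, and \emph{validates} $\phi$ if $\phi$ holds at every instant. A model is \emph{periodic} if the sequence of its sticks is ultimately periodic and so is each stick. The corresponding periods are called outer and inner.

\begin{definition}
For a set $A$ of formulas, an \emph{$A$-model} is a model that validates all members of $A$. We write $\SAT(A)$ for the set of formulas satisfied by some $A$-model.
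\end{definition}

A formula is \emph{local} if it contains neither $[\omega]$ nor $\mathtt U$. Local formulas are those of ordinary linear time logic, and we evaluate them on $\omega$-words. We use three standard facts about them.

\begin{itemize}
\item[(F1)] Satisfiability of a local formula with $N$ distinct subformulas is decidable in space polynomial in $N$, and is PSPACE-hard. If the formula is satisfiable, it has a model $yz^\omega$ with $|yz|\leqslant2^{O(N)}$ \cite{SC}.
\item[(F2)] Every first-order sentence about $\omega$-words can be effectively translated into an equivalent local formula \cite{Kamp,GPSS}.
\item[(F3)] Let $\Gamma$ be a finite set of local formulas closed under subformulas, and let the \emph{type} of a word be the set of members of $\Gamma$ that it satisfies. In time $2^{O(|\Gamma|)}$ one can construct a directed graph on subsets of $\Gamma$, the \emph{tableau}, with a family of acceptance sets. The infinite walks that visit each acceptance set infinitely often are exactly the sequences of types of the successive suffixes of a word \cite{VW}.
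\end{itemize}

A \emph{factor} of a word is a finite contiguous subword. An $\omega$-word is \emph{recurrent} if each of its factors occurs infinitely often.

\begin{lemma}[Recurrent words]\label{recurrent}
Let $K$ be the set of all recurrent words with a given set of factors, and let $\psi$ be local. Every $v\in K$ has a prefix $z$ such that all members of $K$ beginning with $z$ agree with $v$ on $\psi$. Consequently, if one member of $K$ satisfies $\f\psi$, then all satisfy $\g\f\psi$.
\end{lemma}

\begin{proof}
The set $K$ is closed under suffixes, so for each $\psi$ the second claim follows from the first. The first claim holds for variables and is preserved by $\lnot$, $\land$ and $[1]$. Suppose that it holds for $\psi$ and $\theta$.

If $v\models\f(\lnot\psi\lor\theta)$, then the value of $\psi\lu\theta$ on $v$ is determined by the values of $\psi$ and $\theta$ at finitely many positions. Within $K$, these are determined by a prefix of $v$. Otherwise, by the second claim for $\lnot\psi\lor\theta$, no member of $K$ satisfies $\f(\lnot\psi\lor\theta)$. Then $\psi\lu\theta$ is false throughout $K$.
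\end{proof}

Next we separate the two levels of time. Fix a formula $\phi$ of length $n$. For $S\subseteq\Sub(\phi)$ and $\psi\in\Sub(\phi)$ we define a local formula $\psi^S$. The map $\psi\mapsto\psi^S$ fixes variables and constants and commutes with $\lnot$, $\land$, $[1]$ and $\mathtt u$. Further,
\[
([\omega]\psi)^S=\begin{cases}\top,&\psi\in S,\\ \bot,&\psi\notin S,\end{cases}
\qquad
(\psi\gU\theta)^S=\begin{cases}(\psi^S\lu\theta^S)\lor\g\psi^S,&\psi\gU\theta\in S,\\ \psi^S\lu\theta^S,&\psi\gU\theta\notin S.\end{cases}
\]
For a triple $e=(S,E,S')$ of subsets of $\Sub(\phi)$, let $\chi_e$ be the local formula saying that $\psi^{S'}$ holds exactly for $\psi\in S$, and $\f\psi^{S'}$ holds exactly for $\psi\in E$. It has $O(n)$ distinct subformulas. The multigraph $\mathcal G_\phi$ has the arc $e$ from $S$ to $S'$ whenever $\chi_e$ is satisfiable.

A set of arcs is \emph{fair} if for each $\psi\gU\theta\in\Sub(\phi)$ it contains an arc $(S,E,S')$ with $\psi\gU\theta\notin S$ or $\theta\in E$. An infinite walk is fair if the set of arcs that it uses infinitely often is fair. The \emph{walk of a model} is the sequence $e_i=(S_i,E_i,S_{i+1})$, where $S_i$ consists of the subformulas true at $\langle i,0\rangle$, and $E_i$ of those true somewhere in stick $i$.

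\begin{lemma}[Walks]\label{walks}
A sequence $e_i=(S_i,E_i,S_{i+1})$, $i\in\omega$, is the walk of $\xi$ iff it is fair and $w_i\models\chi_{e_i}$ for all $i$. In that case, for all $\psi\in\Sub(\phi)$,
\begin{equation}\label{local}
\psi\text{ holds at }\langle i,j\rangle\quad\text{iff}\quad\psi^{S_{i+1}}\text{ holds at position $j$ of }w_i.
\end{equation}
\end{lemma}

\begin{proof}
For the walk of $\xi$, (\ref{local}) follows from the semantics by induction on $\psi$, and it gives $w_i\models\chi_{e_i}$. The walk is fair because a true formula $\psi\gU\theta$ has a witness.

Conversely, assume the two conditions. We prove (\ref{local}) by induction. Once it is known for $\psi$, the formulas $\chi_{e_i}$ show that $\psi$ belongs to the correct sets $S_i$ and $E_i$. This settles the step for $[\omega]\psi$, and the only other nontrivial step is $\psi\gU\theta$. For it, we need to show that $\psi\gU\theta\in S_i$ iff it holds at $\langle i,0\rangle$.

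By $\chi_{e_i}$ and the induction hypothesis, $\psi\gU\theta\in S_i$ iff either $\psi\lu\theta$ holds at $\langle i,0\rangle$, or $\g\psi$ holds there and $\psi\gU\theta\in S_{i+1}$. So truth implies membership, by downward induction from the stick of the witness. Suppose that $\psi\gU\theta\in S_i$ is false at $\langle i,0\rangle$. Then for every $k\geqslant i$ it belongs to $S_k$, and $\g\psi\land\lnot(\psi\lu\theta)$ holds at $\langle k,0\rangle$. Thus $\theta\notin E_k$ for all $k\geqslant i$, contrary to fairness.
\end{proof}

\section{Representation of the transition axioms}

A \emph{$P$-formula} is a formula whose variables belong to $P\subseteq Var$. By $w|P$ we denote the restriction of the word $w$ to $P$.

\begin{definition}
Let $\mathcal C$ be a partition of $Var$ into classes, called \emph{subsystems}. The set $\TR(\mathcal C)$ consists of all formulas $\g\psi\to[\omega]\psi$ in which $\psi$ is a $P$-formula for some $P\in\mathcal C$. The set $\TR^-(\mathcal C)$ consists of those in which $\psi$ is also jump-free. We omit $\mathcal C$ when $\mathcal C=\{Var\}$.
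\end{definition}

\begin{lemma}[Transfer]\label{transfer}
A model validates TR1 for all jump-free $P$-formulas iff
\begin{equation}\label{star}
w_i\models\f\psi\ \Leftrightarrow\ w_j\models\g\f\psi
\qquad\text{for all local $P$-formulas $\psi$, }i\geqslant1,\ j\geqslant0.
\end{equation}
It validates TR1 for all $P$-formulas iff, in addition, $w_1|P=w_2|P=\cdots$.
\end{lemma}

\begin{proof}
The instances for $\g\lnot\psi$ and $\g\f\psi$ give the first two implications in
\[
w_{i+1}\models\f\psi\ \Rightarrow\ w_i\models\g\f\psi\ \Rightarrow\ w_{i+1}\models\g\f\psi\ \Rightarrow\ w_{i+1}\models\f\psi ,
\]
and (\ref{star}) follows.

Conversely, assume (\ref{star}), and let $\psi,\theta$ be local $P$-formulas. If $\g\psi$ holds somewhere in stick $i$, then $w_i\not\models\g\f\lnot\psi$, so $w_{i+1}\models\psi$. This proves the local instances. If $\theta$ holds in a stick later than $i$, then it holds infinitely often in stick $i$. Hence $\psi\gU\theta$ and $\psi\lu\theta$ agree at all instants, and every jump-free $P$-formula is equivalent in the model to a local one.

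The instances for $[\omega][1]^kp$ and $[\omega][1]^k\lnot p$, where $p\in P$ and $k\in\omega$, give $w_{i+1}|P=w_{i+2}|P$. If these equalities hold and $\phi$ is a $P$-formula, then $S_1=S_2=\cdots$ in the walk of the model. By (\ref{local}), $\phi$ is equivalent at all instants to the local formula $\phi^{S_1}$. So its instance follows from a local one.
\end{proof}

\begin{corollary}\label{collapse}
If a model validates all instances of TR1 and TR2, then all instants other than $\langle0,0\rangle$ carry the same valuation.
\end{corollary}

\begin{proof}
By TR2 for $\psi$ and $\lnot\psi$, every $\psi$ changes its value at most once in a stick. If a variable $p$ changed between positions $j$ and $j+1$, with $j\geqslant1$, then $p\leftrightarrow[1]p$ would change twice. So $p$ is constant on $w_0$ from position $1$ on, and by (\ref{star}) it keeps that value in all later sticks.
\end{proof}

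\section{Decidability}

In this section there is one subsystem. Call a model \emph{cyclic} if $w_0=yz^\omega$ and every other stick is a suffix of $z^\omega$. In such a model both sides of (\ref{star}) say that some suffix of $z^\omega$ satisfies $\psi$. Hence every cyclic model is a $\TR^-$-model.

\begin{lemma}\label{criterion}
We have $\phi\in\SAT(\TR^-)$ iff there are an arc $e_0$ and a set $D$ of arcs of $\mathcal G_\phi$ such that:
\begin{enumerate}
\item[(a)] $e_0$ leaves a vertex containing $\phi$, and some fair walk $e_0e_1\cdots$ has $e_i\in D$ for all $i\geqslant1$;
\item[(b)] the local formula $\Theta=\chi_{e_0}\land\bigwedge_{e\in D}\g\f\chi_e$ is satisfiable.
\end{enumerate}
The same holds for $\SAT(\TR)$ with the extra requirement $|D|=1$.
\end{lemma}

\begin{proof}
Given a $\TR^-$-model of $\phi$, take its walk and let $D=\{e_i\mid i\geqslant1\}$. Lemma \ref{walks} gives (a) and $w_i\models\chi_{e_i}$. Then (\ref{star}) gives $w_0\models\Theta$. In a $\TR$-model we have $w_1=w_2=\cdots$, so $|D|=1$.

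Conversely, let $w_0=yz^\omega$ be a model of $\Theta$ given by (F1). For each $e\in D$ choose a suffix $v_e$ of $z^\omega$ satisfying $\chi_e$, and put $w_i=v_{e_i}$ for $i\geqslant1$. This model is cyclic, and it satisfies $\phi$ by Lemma \ref{walks}. If $|D|=1$, it is a $\TR$-model by Lemma \ref{transfer}.
\end{proof}

The formula $\Theta$ may have exponentially many conjuncts, and we now show that this cannot be avoided. A \emph{tiling instance} $I$ consists of a finite set $T$, relations $H,V\subseteq T^2$, tiles $t_0,t_1\in T$, and $n\geqslant1$ in unary. A \emph{solution} is an array of tiles with $2^n$ columns and finitely many rows, in which horizontal neighbours are in $H$ and vertical neighbours are in $V$. Its first row must begin with $t_0$, and its last row must end with $t_1$. Existence of a solution is the exponential corridor tiling problem, which is EXPSPACE-complete (see \cite{vEB}).

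\begin{lemma}[Tiling]\label{tiling}
From $I$ one can compute in polynomial time a formula $\phi_I$, of length $O(n)$ for fixed $T$, with the following properties. If $I$ has a solution, then $\phi_I$ has a cyclic model. In every $\TR^-$-model of $\phi_I$, some factor of $w_1$ lists a solution row by row.
\end{lemma}

\begin{proof}
We use a variable for each tile, a variable $b$ marking last rows, and variables $\bar a=a_1,\dots,a_n$ holding a binary \emph{address}. The formula
\[
\mathrm{succ}(\bar x,\bar y)=(y_1\leftrightarrow\lnot x_1)\land\bigwedge_{k<n}\big((y_{k+1}\leftrightarrow\lnot x_{k+1})\leftrightarrow(x_k\land\lnot y_k)\big)
\]
says that $\bar y=\bar x+1$ modulo $2^n$. Put $\mathrm{first}=\bigwedge_k\lnot a_k$, $\mathrm{last}=\bigwedge_ka_k$ and
\[
\nu(\mu)=\ \mu\land\lnot b\to\bigvee_{(t,t')\in V}\Big(t\land[1]\big(\lnot\mu\lu(\mu\land t')\big)\Big).
\]
Let $\phi_I$ be $\G$ applied to the conjunction of the following:
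\begin{enumerate}
\item[(i)] exactly one tile variable is true;
\item[(ii)] $\mathrm{succ}(\bar a,[1]\bar a)\land\mathrm{succ}([\omega]\bar a,[\omega][\omega]\bar a)$;
\item[(iii)] $\lnot\mathrm{last}\to(b\leftrightarrow[1]b)\land\bigvee_{(t,t')\in H}(t\land[1]t')$;
\item[(iv)] $\f(\mathrm{first}\land t_0)\land\f b\land(b\land\mathrm{last}\to t_1)$;
\item[(v)] $\nu\big(\bigwedge_k(a_k\leftrightarrow[\omega]a_k)\big)$.
\end{enumerate}
Given a solution, let $z$ list it row by row, with column numbers as addresses and $b$ true exactly on the last row. Let $w_i$ be the suffix of $z^\omega$ starting at position $i$. This cyclic model satisfies $\phi_I$.

Now take a $\TR^-$-model of $\phi_I$. For $c<2^n$, let $\mu_c$ say that the address is $c$. By (ii), $c$ is the address of $\langle i+1,0\rangle$ for some $i\geqslant1$. Then (v) gives $w_i\models\g\nu(\mu_c)$. This formula is local, so (\ref{star}) gives $w_1\models\g\nu(\mu_c)$. Thus $w_1$ obeys the vertical constraints in all columns. By (iv), $w_1$ has a row beginning with $t_0$. The rows from this one up to the first row marked by $b$ form a solution.
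\end{proof}

\begin{theorem}[Periodicity]\label{periodicity}
Every $\phi\in\SAT(\TR^-)$ of length $n$ has a periodic $\TR^-$-model with outer period and preperiod at most $2^{O(n)}$, and inner periods and preperiods at most $2^{2^{O(n)}}$. There are formulas $\phi_n\in\SAT(\TR^-)$ of length $O(n)$ such that all inner periods in their periodic $\TR^-$-models are at least $2^{2^n}$.
\end{theorem}

\begin{proof}
The graph $\mathcal G_\phi$ has $2^{O(n)}$ arcs and at most $n$ fairness conditions. So the walk in Lemma \ref{criterion} can be chosen ultimately periodic, with period and preperiod $2^{O(n)}$. Since $\Theta$ has $2^{O(n)}$ subformulas, (F1) gives $|yz|\leqslant2^{2^{O(n)}}$.

For the lower bound we tile a binary counter. Tiles are the tuples $(x,c,\alpha,\beta)\in\{0,1\}^4$ in which $\alpha=1$ implies $x=0$, and $\beta=1$ implies $c=1$. Here $x$ is a digit and $c$ a carry. The next tile in the row must have the same $\alpha$ and the carry $xc$. The next tile in the column must have the same $\beta$ and the digit $x+c\bmod 2$. Let $t_0=(0,1,1,1)$ and $t_1=(1,1,0,0)$.

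In a solution, the first row spells $0$, each further row spells the next number modulo $2^{2^n}$, and the last row consists of ones. A solution exists, with $\alpha$ and $\beta$ marking exactly the first row and the first column. Every solution has at least $2^{2^n}$ different rows.

Let $\phi_n$ be the formula of Lemma \ref{tiling} for this instance. By that lemma and (\ref{star}), in every stick of a $\TR^-$-model of $\phi_n$ at least $2^{2^n}$ factors of length $2^n$ occur infinitely often. In a word with eventual period $m$, at most $m$ factors of a given length do so.
\end{proof}

\begin{theorem}\label{expspace}
$\SAT(\TR^-)$ is EXPSPACE-complete, and $\SAT(\TR)$ is PSPACE-complete.
\end{theorem}

\begin{proof}
By (F1), the conditions of Lemma \ref{criterion} can be tested for all pairs $(e_0,D)$ in exponential space. Hardness follows from Lemma \ref{tiling}.

If $|D|=1$, then (a) concerns just two arcs and $\Theta$ has $O(n)$ subformulas, so polynomial space suffices. A local formula with a model $yz^\omega$ has the $\TR$-model $(yz^\omega,z^\omega,z^\omega,\dots)$, which gives PSPACE-hardness.
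\end{proof}

\section{Undecidability}

Let $p$ and $q$ belong to different subsystems. If they agree throughout stick $0$, then by (\ref{star}) their two tracks in stick $1$ have the same factors, although these tracks need not be equal. We will make the second track describe one computation step applied to the first. Their common set of factors is then closed under computation steps.

Each computation occupies a finite window of the track. Since the tracks are recurrent, copies of a window occur at finite distances from each other, and growing windows collide. The construction lets them merge in such a way that no window waits forever.

\subsection{Good words}

Fix a $\Sigma^1_1$-complete set $X\subseteq\omega$. By Kleene's normal form (see \cite{Rog}), from $m$ one can compute a Turing machine $R_m$ that halts on every finite sequence of natural numbers and has the following property: $m\in X$ iff $R_m$ accepts all finite prefixes of some $\gamma:\omega\to\omega$. Fix $m$.

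The \emph{record} of a sequence $s_1,\dots,s_k$, where $k\geqslant0$, is the word $\triangleleft\,1^{s_1}0\cdots1^{s_k}0\,\triangleright$. A concatenation of $l\geqslant1$ records is \emph{good} if:
\begin{itemize}
\item all the recorded sequences are prefixes of the longest one, say $s$;
\item $|s|\geqslant\lfloor\log_2l\rfloor$;
\item $R_m$ rejects no prefix of $s$ within $|s|$ steps.
\end{itemize}

\begin{lemma}\label{good}
If there are good words $d_0,d_1,\dots$, each a proper factor of the next, then $m\in X$. If $m\in X$, then there is a recurrent infinite concatenation $d$ of records in which every nonempty factor made of whole records is good.
\end{lemma}

\begin{proof}
The sequences recorded in the words $d_i$ are pairwise comparable. Their lengths are unbounded, because the number of records grows. So their union is an infinite sequence, and by the third condition $R_m$ rejects none of its prefixes.

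Conversely, let $\gamma$ witness $m\in X$. For $j\geqslant1$, let the $j$-th record of $d$ be that of the prefix of $\gamma$ of length $v(j)$, where $2^{v(j)}$ is the largest power of $2$ dividing $j$. Since $v(j+2^ki)=v(j)$ for $j<2^k$, the word $d$ is recurrent. Any $l$ consecutive integers include a multiple of $2^{\lfloor\log_2l\rfloor}$, which gives the second condition. The other two are immediate.
\end{proof}

Goodness is decidable in linear space. So from $m$ we can compute a deterministic machine $M$ that accepts exactly the good words and uses only the cells of its input, whose first and last cells are marked. Choose $B$ so that $B^\ell$ exceeds the number of configurations of $M$ on $\ell$ cells, for all $\ell\geqslant1$.

\subsection{Windows}

A \emph{window} is a word of some length $\ell$, with its first and last cells marked, which carries three tracks:
\begin{itemize}
\item its \emph{data}, a nonempty concatenation of records;
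\item a configuration of $M$ on $\ell$ cells;
\item a counter with $\ell$ digits in base $B$.
\end{itemize}
A window is \emph{fresh} if its counter is zero and its configuration is the initial one on its data. It is \emph{finished} if its configuration is accepting. For an unfinished window $W$, we obtain $W^+$ by performing one step of $M$ and increasing the counter by one. If $M$ cannot move or the counter overflows, $W^+$ is undefined.

A \emph{blank} is a single record with nothing on the other tracks. A \emph{layout} is a finite or infinite concatenation of windows and blanks. Because of the marks, any occurrence of a window as a factor of a layout is one of the windows of that layout.

\begin{definition}
For layouts $x,y$ with the same data track, we write $x\rightsquigarrow y$ if each window $W$ of $x$ satisfies the following:
\begin{itemize}
\item[(S1)] If $W$ is unfinished, then $W^+$ is defined and occupies the same place in $y$.
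\item[(S2)] If $W$ is finished, then it \emph{grows} or \emph{waits}. It grows if its place is properly contained in that of a fresh window of $y$. It waits if it is immediately followed in $x$ by an unfinished window, and $y$ has $W$ in the same place.
\end{itemize}
\end{definition}

\begin{lemma}\label{sound}
Let $x\rightsquigarrow y$ be infinite layouts with the same factors, and suppose that $x$ contains a fresh window. Then $m\in X$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the common set of factors. If $W\in\mathcal F$ is an unfinished window, then it occurs in $x$, so $W^+$ occurs in $y$ and belongs to $\mathcal F$. A counter cannot increase forever. Hence every fresh window in $\mathcal F$ leads to a finished window $W\in\mathcal F$ with the same data, and these data are good.

We claim that $\mathcal F$ contains a fresh window whose data properly contain those of $W$. Otherwise every occurrence of $W$ in $x$ waits. In particular, $WZ\in\mathcal F$ for some window $Z$. Whenever $WZ\in\mathcal F$, consider an occurrence of $WZ$ in $x$. Since $W$ waits there, $Z$ is unfinished and $WZ^+$ occurs in $y$. So $WZ^+\in\mathcal F$. Repeating this increases the counter of $Z$ forever, which is impossible.

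By iterating the claim we obtain a chain of good words as in Lemma \ref{good}.
\end{proof}

\begin{lemma}\label{complete}
If $m\in X$, then there are recurrent infinite layouts $x\rightsquigarrow y$ with the same factors, such that $x$ contains a fresh window.
\end{lemma}

\begin{proof}
Take $d$ from Lemma \ref{good}. A \emph{patch} is a nonempty finite layout whose data track is a factor of $d$, and whose windows are obtained from fresh ones by zero or more applications of $+$. The data of such a window are good, so $M$ accepts them without repeating a configuration. Hence $W^+$ is defined for every unfinished window $W$ of a patch.

Every patch $z$ is the right side of a pair of patches $z'\rightsquigarrow z$. To obtain $z'$, replace the fresh windows of $z$ by blanks and move all other windows one step back. Then $z'$ has no finished windows, and (S1) holds.

Every patch $z$ is also a prefix of the left side of a pair of patches $z\beta\rightsquigarrow z''$. Choose a blank $\beta$ such that $z\beta$ is a patch, and apply $+$ to all unfinished windows. Each maximal run of adjacent finished windows of $z\beta$ is followed by a blank or by an unfinished window. In the first case, replace the run and that blank by one fresh window. In the second case, replace the run by one fresh window if it has at least two members, and otherwise let its only member wait. The result is $z''$.

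List all pairs of patches related by $\rightsquigarrow$, each infinitely often. Since $d$ is recurrent, we can place them one after another on disjoint occurrences of their data in $d$. Let the left sides form $x$ and the right sides form $y$, with all remaining records blank. Then $x\rightsquigarrow y$.

Every factor of $x$ or $y$ is a factor of a patch, and every patch occurs infinitely often in both words. So $x$ and $y$ are recurrent, have the same factors, and contain fresh windows.
\end{proof}

\subsection{The reduction}

We call a partition of $Var$ decidable if its equivalence relation is decidable.

\begin{theorem}\label{sigma}
Let $\mathcal C$ be a decidable partition with at least two classes, and let $A$ be $\TR(\mathcal C)$ or $\TR^-(\mathcal C)$. Then $\SAT(A)$ is $\Sigma^1_1$-complete. Hardness holds for formulas with two variables, one occurrence of $[\omega]$ and no $\mathtt U$.
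\end{theorem}

\begin{proof}
A formula $\phi$ belongs to $\SAT(A)$ iff there is an assignment of truth values to all formulas at all instants which obeys the semantic clauses, validates $A$ and satisfies $\phi$. This is a $\Sigma^1_1$ condition.

For hardness, consider the property ``$x$ and $y$ are infinite layouts, $x\rightsquigarrow y$, and $x$ contains a fresh window''. It is a first-order property of the pair $(x,y)$, effectively in $m$. Indeed, records and windows are intervals delimited by marks, and one can say that each of them ends and that a window contains exactly one head. A step of $M$ is a condition on neighbouring cells. A counter digit increases modulo $B$ if all lower digits in its window are $B-1$, and is unchanged otherwise.

Let the alphabet of layouts be $\{1,\dots,N\}$, and code the letter $k$ by
\[
h(k)=110\,(00)^{k-1}\,10\,(00)^{N-k}.
\]
All codes have the same length, and in a coded word $11$ occurs exactly at the beginnings of codes. So $h$ preserves recurrence, and $x,y$ have the same factors iff $h(x),h(y)$ do.

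Take $p,q$ from different subsystems. By (F2) we can compute a local formula $\lambda_m$ saying that the tracks of $p$ and $q$ are $h(x)$ and $h(y)$, for some pair $(x,y)$ with the above property. Put
\[
\phi_m=\g(p\leftrightarrow q)\land[\omega]\lambda_m .
\]

Suppose that $\phi_m$ has a $\TR^-(\mathcal C)$-model. By (\ref{star}), a binary word is a factor of the $p$-track of $w_1$ iff it occurs infinitely often in the $p$-track of $w_0$. The same holds for $q$. The two tracks of $w_0$ are equal, so the two tracks of $w_1$ have the same factors. By Lemma \ref{sound}, $m\in X$.

Conversely, let $m\in X$ and take $x,y$ from Lemma \ref{complete}. Give $(p,q)$ the tracks $(h(x),h(x))$ in stick $0$ and $(h(x),h(y))$ in every later stick, and make all other variables false. For each $P\in\mathcal C$, the words $w_i|P$ are recurrent and have the same factors, so (\ref{star}) holds by Lemma \ref{recurrent}. They are also equal for $i\geqslant1$. By Lemma \ref{transfer}, this is a $\TR(\mathcal C)$-model of $\phi_m$.
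\end{proof}

Call a calculus \emph{effective} if its axioms and rule instances can be numbered so that the conclusion and the possibly infinite list of premises of each are computable from its number. The calculus of \cite{MODP} is of this kind. As there, derivations are well-ordered sequences of formulas.

\begin{corollary}
Let $A$ be as in Theorem \ref{sigma}.
\begin{enumerate}
\item[(a)] Some formula in $\SAT(A)$ has no hyperarithmetical $A$-model and no periodic one.
\item[(b)] If an effective calculus proves exactly the formulas validated by all $A$-models, then no recursive ordinal bounds the lengths of their shortest derivations.
\end{enumerate}
\end{corollary}

\begin{proof}
We use standard facts from \cite{Rog}.

(a) The class $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sets. So if hyperarithmetical models sufficed, $\SAT(A)$ would be $\Pi^1_1$. A periodic $A$-model of a formula becomes a computable one when all variables outside the formula are made false.

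(b) The set of theorems is $\Pi^1_1$-hard, since it contains $\lnot\phi$ iff $\phi\notin\SAT(A)$. It is generated by an arithmetical inductive definition, and every stage of such a definition with a recursive index is hyperarithmetical.
\end{proof}

\section{A schema with unrestricted instances}\label{sec:schema}

For $k\in\{2,3\}$, let
\[
\pi_k(\psi)=\f\g(\psi\leftrightarrow[1]^k\psi)\land\g\f\psi\land\g\f\lnot\psi .
\]
This formula says that, in the current stick, $\psi$ eventually has period $k$ and is not eventually constant. Let TR3 be the set of all instances of
\[
\G\F[\omega]\theta\ \to\ \G\F\big([\omega]\theta\land\lnot\pi_2(\psi)\big)\land\G\F\big([\omega]\theta\land\lnot\pi_3(\psi)\big).
\]
Roughly, TR3 says that a recurring state is reached by two kinds of transitions. Read backwards, a model therefore branches.

Call a word \emph{$k$-free} if it has the form $yz^\omega$ with $k\nmid|z|$. In such a stick the truth value of every formula eventually has period $|z|$. Since $k$ is prime, $\pi_k(\psi)$ is false there for every $\psi$.

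\begin{lemma}\label{generic}
Let each arc $a$ of a finite strongly connected multigraph be labelled by an ultimately periodic word $v_a$. Suppose that, for $k=2,3$, every vertex is entered by an arc with a $k$-free label. Let $\sigma$ be an infinite walk in which every finite walk occurs infinitely often. Then every model whose sticks are, from some point on, the labels along $\sigma$ is a TR3-model.
\end{lemma}

\begin{proof}
We regard arcs as letters. For each formula $\theta$ and each of the finitely many suffixes $v$ of the labels, we construct a local formula $\theta_v$ such that
\[
a_0a_1\cdots\models\theta_v\quad\text{iff}\quad(v,v_{a_0},v_{a_1},\dots)\text{ satisfies }\theta .
\]
Then $\overline\theta=\bigvee_a(a\land[1]\theta_{v_a})$ says that $(v_{a_0},v_{a_1},\dots)$ satisfies $\theta$.

The construction is by induction. For variables, $\theta_v$ is a constant, and the Boolean steps are clear. The formulas $([1]\psi)_v$, $(\g\psi)_v$ and $(\psi\lu\theta)_v$ are Boolean combinations of the finitely many formulas $\psi_{v'}$ and $\theta_{v'}$. Finally,
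\[
([\omega]\psi)_v=\overline\psi,\qquad
(\psi\gU\theta)_v=(\psi\lu\theta)_v\lor\Big((\g\psi)_v\land\big(\,\overline{\g\psi}\lu\overline{\psi\lu\theta}\,\big)\Big).
\]

Suppose that $\G\F[\omega]\theta$ holds in the model. Then some suffix of $\sigma$ satisfies $\overline\theta$. By Lemma \ref{recurrent}, there is a nonempty finite walk $z$ such that every suffix of $\sigma$ beginning with $z$ satisfies $\overline\theta$. Let $a$ be an arc with a $k$-free label that enters the first vertex of $z$. The walk $az$ occurs infinitely often in $\sigma$. At each occurrence, $[\omega]\theta\land\lnot\pi_k(\psi)$ holds on the stick of $a$, for every $\psi$.
\end{proof}

Call a strongly connected component of a tableau \emph{$k$-divisible} if $k$ divides the length of each of its closed walks.

\begin{lemma}\label{free}
A formula $\chi\in\Gamma$ has a $k$-free model iff, in the tableau of $\Gamma$, a vertex containing $\chi$ reaches a component that meets all acceptance sets and is not $k$-divisible.
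\end{lemma}

\begin{proof}
The types along $yz^\omega$ eventually repeat a closed walk of length $|z|$ that meets all acceptance sets. Conversely, take a closed walk through all vertices of the component. If its length is divisible by $k$, splice in a closed walk whose length is not. Go from the vertex containing $\chi$ to this walk and repeat it forever. By (F3) this spells a $k$-free model of $\chi$, with the variables outside $\Gamma$ false.
\end{proof}

Call an arc $e$ of $\mathcal G_\phi$ \emph{$k$-free} if $\chi_e$ has a $k$-free model. A nonempty set $D$ of arcs is \emph{adequate} if it is strongly connected and fair, and each of its vertices is entered by a $2$-free arc of $D$ and by a $3$-free arc of $D$.

\begin{lemma}\label{adequate}
We have $\phi\in\SAT(\mathrm{TR3})$ iff an adequate set is reachable in $\mathcal G_\phi$ from a vertex containing $\phi$.
\end{lemma}

\begin{proof}
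Let $D$ be such a set. Replace each $e\in D$ by two parallel arcs, one for each $k$. Label each by an ultimately periodic model of $\chi_e$, chosen $k$-free if possible. Take $\sigma$ as in Lemma \ref{generic}. Precede it by a finite walk from a vertex containing $\phi$, choosing a model of $\chi_e$ for each arc $e$ of that walk. The resulting model satisfies $\phi$ by Lemma \ref{walks}, and validates TR3 by Lemma \ref{generic}.

Conversely, take a TR3-model of $\phi$, and let $D$ be the set of arcs used infinitely often by its walk. It is reachable, strongly connected and fair. Fix $k$ and a vertex $S$ of $D$. Consider the tableau for the subformulas of all the formulas $\chi_e$. In each $k$-divisible component, number the vertices modulo $k$ so that each arc inside the component adds one. Let $\rho$ be the local formula saying that the current type is a vertex numbered $0$. Every word whose types end in a $k$-divisible component satisfies $\pi_k(\rho)$.

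Apply TR3 with $\psi=\rho$ and with $\theta$ saying that $S$ is the set of true subformulas of $\phi$. We obtain infinitely many $i$ such that $e_i$ enters $S$ and $w_i\not\models\pi_k(\rho)$. The types along such a $w_i$ end in a component that meets all acceptance sets and is not $k$-divisible. By Lemma \ref{free}, $e_i$ is $k$-free, and for large $i$ it belongs to $D$.
\end{proof}

\begin{theorem}\label{exptime}
$\SAT(\mathrm{TR3})$ is EXPTIME-complete, and it contains a formula with no periodic TR3-model.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By (F3) and Lemma \ref{free}, applied to each $\chi_e$ separately, we can compute $\mathcal G_\phi$ and its $k$-free arcs in exponential time. Repeatedly delete the arcs that lie on no cycle, and the vertices that lack an entering $k$-free arc for some $k$. No arc of an adequate set is ever deleted, and each component left at the end is adequate if it is fair. So it suffices to check whether one of these components is fair and is reachable in $\mathcal G_\phi$ from a vertex containing $\phi$.

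\emph{A hard problem.} Given Boolean formulas $Q_2(\bar x,\bar y)$ and $Q_3(\bar x,\bar y)$, we ask whether there is a nonempty $Z\subseteq\{0,1\}^n$ in which every element has both a $Q_2$-successor and a $Q_3$-successor. This is EXPTIME-hard, because EXPTIME equals alternating polynomial space \cite{CKS}.

To see this, take an alternating polynomial space machine with binary branching that halts on all branches within exponentially many steps. Let strings code a configuration together with a sufficiently long binary clock. From a universal configuration, $Q_2$ and $Q_3$ lead to the first and the second successor respectively. From an existential one, both lead to either successor. These moves increase the clock and are forbidden on overflow. From an accepting configuration, both relations lead to the initial configuration with clock zero. All other strings have no successors.

An accepting computation tree yields a set $Z$. Conversely, by downward induction on the clock, the machine accepts from every configuration in $Z$. Following successors in $Z$ leads to an accepting configuration, so $Z$ contains the initial one.

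\emph{The reduction.} With a further variable $r$, let
\[
\phi=\G\Big(\bigwedge_j(x_j\leftrightarrow[1]x_j)\land\bigvee_{k=2,3}\big(\pi_k(r)\land Q_k([\omega]\bar x,\bar x)\big)\Big).
\]
In a TR3-model of $\phi$, let $Z$ be the set of values that $\bar x$ takes on infinitely many sticks. For $s\in Z$, TR3 gives infinitely many sticks that falsify $\pi_3(r)$ and are followed by the value $s$. Their values are $Q_2$-successors of $s$, and one of these values belongs to $Z$. The argument for $Q_3$ is symmetric.

Conversely, given $Z$, choose a $Q_k$-successor $s^{(k)}\in Z$ for each $s\in Z$ and each $k$. Shrink $Z$ to a minimal nonempty set closed under both choices. Draw an arc from $s^{(k)}$ to $s$, labelled by the word on which $\bar x$ is constantly $s^{(k)}$ and $r$ has the track $(10^{k-1})^\omega$. By minimality, this multigraph is strongly connected. The label is $3$-free for $k=2$ and $2$-free for $k=3$. So Lemma \ref{generic} gives a TR3-model of $\phi$.

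\emph{Failure of periodicity.} Take $Q_2=Q_3=\top$, so that $\phi\in\SAT(\mathrm{TR3})$. In a TR3-model of $\phi$, each stick satisfies $\pi_k(r)$ for exactly one $k$, which defines an infinite word over $\{2,3\}$. By TR3, if a finite word $z$ occurs in it infinitely often, then so do $2z$ and $3z$. Hence all finite words occur in it, and it is not ultimately periodic.
\end{proof}

\section{Conclusion}

The PSPACE bound and the periodicity theorem of \cite{MODP} do not pass to extensions by transition axioms in general. The jump-free instances of TR1 raise both the space complexity and the inner periods by one exponential. Imposing TR1 on two subsystems separately gives $\Sigma^1_1$-completeness, the highest complexity possible for a decidable set of axioms. For a single schema with unrestricted instances we have reached EXPTIME-completeness. We do not know whether finitely many such schemata can make satisfiability over $\omega^2$ harder than EXPTIME.

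\end{document}
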